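# THE CRITICAL STEP SIZE FOR SIMULTANEOUS APPROXIMATION BY A FEEDFORWARD NEURAL NETWORK WITH ONE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Bernstein polynomial of degree $n$ can be replaced by a neural network $\sum_{j=0}^n c_j\sigma(jhx+a)$, built from forward differences, if the step $h$ is sufficiently small. We determine how small it must be. Under a mild condition on the derivatives of an analytic activation function, the critical step has the exponential order $\rho^{-n}$, where $\rho$ is the major axis of an ellipse determined by the ratios $\sigma^{(k+1)}(a)/\sigma^{(k)}(a)$. For the usual analytic activation functions, $\rho=3$ for almost every $a$. For the logistic function, $\rho$ depends on the arithmetic of $a$, and its minimum $1+\sqrt3$ is attained only at $a=\pm\pi/\sqrt3$.

AMS Mathematics Subject Classification: 41A10, 41A28, 41A30, 30B40

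*Key words and phrases*: Simultaneous approximation, Bernstein polynomial, feedforward neural network, step size, natural boundary

## 1. Introduction

Many constructive results on approximation by feedforward neural networks are obtained in two stages. A target function is approximated by a polynomial, and the polynomial is then replaced by differences of the activation function. If no derivative of $\sigma$ vanishes at the threshold $a$, the polynomial $P(x)=\sum_{k=0}^n\alpha_kx^k$ is replaced by

$$T_hP(x):=\sum_{k=0}^n\frac{\alpha_k}{h^k\sigma^{(k)}(a)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(jhx+a). \tag{1.1}$$

This network has $n+1$ neurons and tends to $P$ as $h\to0$. Leshno, Lin, Pinkus and Schocken [8] used this idea for the density problem, and Mhaskar [10] used it for the complexity problem.

In [6], Hahm and Hong applied (1.1) to the Bernstein polynomial $B_nf$. They obtained simultaneous approximation orders for the network

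$$N_{n,h}f:=T_hB_nf$$

when $f\in C^1[0,1]$ and $h$ is sufficiently small. The size of $h$ was left open. It matters because the outer coefficients contain $h^{-n}$.

Quantitative estimates for related difference formulas were given by Gühring and Raslan [5] and by De Ryck, Lanthaler and Mishra [2]. In [2, Lemma 3.1], centered differences of $\tanh$ approximate an odd power $x^n$ with the error bound $e^{O(n\log n)}h^2$. Such estimates give sufficient conditions on $h$. We know of no earlier result that determines the critical step of (1.1) as $n$ grows.

In this paper, we associate a number $\rho=\rho(\sigma,a)\ge1$ with the activation function and the threshold. We assume that $\sigma$ is analytic near $a$ and that $\log|\sigma^{(k)}(a)|=o(k^2)$. The networks $N_{n,h}f$ with $h=\beta^{-n}$ then converge in $C^1[0,1]$ for every $f\in C^1[0,1]$ if $\beta>\rho$. If $1<\beta<\rho$, they diverge even for some real analytic $f$. When (1.1) is applied to arbitrary bounded polynomials, the critical base is $\rho+\sqrt{\rho^2-1}$.

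We then study $\rho$. We show that $\rho>1$ for every real analytic activation function that is not entire, and for every entire one of finite order with polynomial growth on $\mathbb R$. For the logistic, $\tanh$, $\arctan$, softplus, SiLU, Gaussian, GELU and cosine functions, $\rho=3$ for almost every threshold. For the logistic function we also treat all the exceptional thresholds. Finally, for the example $\sigma=\cos$, $a=\pi/4$ of [6], we show that $h_n=O(3^{-n}/n)$ is necessary and sufficient for simultaneous convergence.

## 2. Preliminaries

We write $\|f\|$ for the uniform norm on $[0,1]$ and $\|f\|_{C^1}=\|f\|+\|f'\|$. The letters $c,C$ denote positive constants that may change from line to line. Let

$$p_{n,j}(x)=\binom njx^j(1-x)^{n-j},\qquad B_nf=\sum_{j=0}^nf(j/n)p_{n,j}.$$

If $\omega_0(f,\cdot)$ and $\omega_1(f,\cdot)$ are the moduli of continuity of $f$ and $f'$, then [6, Theorem 3.1] gives

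$$\|f-B_nf\|\le C_1\omega_0\Big(f,\frac1{\sqrt n}\Big),\qquad \|f'-(B_nf)'\|\le C_2\omega_1\Big(f,\frac1{\sqrt{n-1}}\Big) \tag{2.1}$$

with absolute constants $C_1,C_2$.

We use two norms on the space $\Pi_n$ of complex polynomials of degree at most $n$. For $P=\sum y_jp_{n,j}$, let

$$|P|_n^B=\max_j|y_j|,\qquad |P|_n^U=\|P\|.$$

Correspondingly, let $\tau^B(t)=t$ and $\tau^U(t)=t+\sqrt{t^2-1}$ for $1\le t\le\infty$. *A statement without a superscript holds in both cases.*

A sequence $\lambda=(\lambda_k)_{k\ge0}$ acts on polynomials by $\lambda(\sum\alpha_kx^k)=\sum\alpha_k\lambda_k$. We set

$$\|\lambda\|_n=\sup\{|\lambda(P)|:P\in\Pi_n,\ |P|_n\le1\}.$$

For real $\lambda$ it is enough to take real $P$. Sequences are multiplied termwise, and we put $E(z)=|z|+|z-1|$. The following facts are classical. In case $B$ they belong to the theory of Hausdorff means (see [9]).

**Lemma 2.1.** *For $n\ge1$, we have*

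(1) $\|\lambda\|_{n-1}\le\|\lambda\|_n$ *and* $\|(\lambda_{k+1})\|_{n-1}\le\|\lambda\|_n$.

(2) $\|\lambda\mu\|_n\le\|\lambda\|_n\|\mu\|_n$.

(3) $\|(z^k)\|_n\le\tau(E(z))^n$ *for* $z\in\mathbb C$.

(4) $\|(k)\|_n\le2n^2$ *and* $\|\lambda\|_n\le(n+1)6^n\max_{k\le n}|\lambda_k|$.

*Proof.* For $P\in\Pi_{n-1}$, both $|P|_n$ and $|xP|_n$ are at most $|P|_{n-1}$. In case $B$ this follows from $xp_{n-1,j}=\frac{j+1}np_{n,j+1}$ and $(1-x)p_{n-1,j}=\frac{n-j}np_{n,j}$. This proves (1).

We obtain $(\lambda\mu)(P)$ from $P(uv)$ by applying $\mu$ in $v$ and then $\lambda$ in $u$. This gives (2) in case $U$. In case $B$ we use (1) and

$$P(uv)=\sum_{l=0}^np_{n,l}(u)\sum_{j=0}^ly_jp_{l,j}(v).$$

Part (3) is the binomial theorem in case $B$ and Bernstein's inequality on ellipses in case $U$. The first part of (4) is Markov's inequality for $P'(1)$. The second follows from Cauchy's estimate, since $|P(z)|\le6^n|P|_n$ for $|z|=1$ by (3). □

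**Definition 2.2.** *Let $G_\lambda(z)=\sum_{k\ge0}\lambda_kz^{-k-1}$. We define $\rho(\lambda)$ as the infimum of all $t>1$ such that $G_\lambda$ converges near $\infty$ and extends holomorphically to $\Omega_t=\{z:E(z)>t\}$. If there is no such $t$, we set $\rho(\lambda)=\infty$.*

The set $\Omega_t$ is the exterior of the ellipse with foci $0,1$ and major axis $t$. We record four properties.

(a) $\rho(\lambda+\mu)\le\max\{\rho(\lambda),\rho(\mu)\}$, with equality if $\rho(\lambda)\ne\rho(\mu)$.

(b) $\rho(\lambda)$ is unchanged if we shift $\lambda$, alter finitely many terms, multiply by a nonzero constant, or replace $\lambda_k$ by $k\lambda_k$.

(c) If $L=\limsup|\lambda_k|^{1/k}$, then $\rho(\lambda)\le1+2L$. Equality holds if $L=\infty$, or if $L>0$ and $-L$ is a singular point of $G_\lambda$.

(d) If $G_\lambda\not\equiv0$ is rational, then $\rho(\lambda)$ is the maximum of $E$ over its poles.

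For the last assertion of (b), note that $G_{(k\lambda_k)}=-(zG_\lambda)'$. This function is $O(z^{-2})$ at infinity, so it has a single-valued primitive on any $\Omega_t$ where it is holomorphic. For (c), note that the maximum of $E$ on $|z|\le L$ is $E(-L)=1+2L$.

**Lemma 2.3.** *If $\lambda\ne0$, then $\limsup_{n\to\infty}\|\lambda\|_n^{1/n}=\tau(\rho(\lambda))$.*

*Proof.* For $t>\rho(\lambda)$ we have $\lambda(P)=\frac1{2\pi i}\int_{E(z)=t}P(z)G_\lambda(z)\,dz$. Hence $\|\lambda\|_n\le C\tau(t)^n$. The upper limit is at least $1$ by Lemma 2.1(1). It remains to show that a bound $\|\lambda\|_n\le C\tau(t)^n$ with $t>1$ gives a continuation of $G_\lambda$ to $\Omega_t$.

In case $B$, put $A(x)=1-w(z-x)$. Then $|A^n|_n^B=\max\{|A(0)|,|A(1)|\}^n$. Thus $F(z,w)=\sum_{n\ge0}w\lambda(A^n)$ is holomorphic on the open set

$$|1-wz|<1/t,\qquad |1-w(z-1)|<1/t.$$

Since $\partial_w\sum_{n<m}wA^n=mA^{m-1}$, we have $\partial_wF=0$ there.

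For fixed $z\in\Omega_t$, the permitted $w$ form the intersection of two discs with centers $1/z$, $1/(z-1)$ and radii $1/(t|z|)$, $1/(t|z-1|)$. This intersection is convex, and it is nonempty because $E(z)>t$. So $F$ defines a holomorphic function of $z$ on $\Omega_t$. For $|z|>t$, the choice $w=1/z$ shows that this function is $G_\lambda$.

In case $U$, we use the classical expansion $1/(z-x)=\sum g_n(z)T_n^*(x)$ in the Chebyshev polynomials of $[0,1]$. The $g_n$ are holomorphic off $[0,1]$, and $g_n=O(\tau(t')^{-n})$ uniformly on $\Omega_{t'}$ for each $t'>1$. Hence $\sum g_n(z)\lambda(T_n^*)$ is holomorphic on $\Omega_t$. The coefficient of $z^{-k-1}$ in $g_n$ is the $n$th Chebyshev coefficient of $x^k$, so the sum equals $G_\lambda$ near $\infty$. □

We need three facts about power series. The first is due to Fabry (see [3, Theorem A and Corollary 2]).

**Lemma 2.4.** *Let $\sum a_kz^k$ have radius of convergence $R\in(0,\infty)$.*

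(1) *If the $a_k$ are real and their sign changes have density zero, then $z=R$ is a singular point.*

(2) *If $\{k:a_k\ne0\}$ has density zero, then $|z|=R$ is a natural boundary.*

The second concerns series with small divisors, of a kind that goes back to Hardy and Littlewood [7].

**Lemma 2.5.** *Let $\theta/\pi$ be irrational, let $Q$ be a complex polynomial, and let $v_m=\operatorname{Re}(Q(m)e^{im\theta})$. Suppose that $|v_m|^{1/m}\to1$ and $v_m\ne0$ for $m\ge m_0$. Then the unit circle is a natural boundary of*

$$V(z)=\sum_{m\ge m_0}\frac{z^m}{v_m}\qquad\text{and of}\qquad\sum_{m\ge m_0}\frac{v_{m+1}}{v_m}z^m.$$

*Proof.* Multiplying the coefficients of a power series by a nonzero polynomial in $m$ preserves its singular points on the circle of convergence. Indeed, this is a linear differential operator whose leading coefficient vanishes at most at $0$.

Let $\Sigma$ be the closed nonempty set of singular points of $V$ on the unit circle. Let $V_1,V_2$ arise from $V$ through the multipliers $Q(m)$, $\overline{Q(m)}$. Then

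$$V_1(e^{i\theta}z)+V_2(e^{-i\theta}z)=\frac{2z^{m_0}}{1-z}.$$

For $|z|=1$ and $z\ne1$, it follows that $e^{i\theta}z\in\Sigma$ if and only if $e^{-i\theta}z\in\Sigma$. Therefore $\Sigma$ contains a forward or a backward orbit of the rotation by $2\theta$, and so it is the whole circle.

For the second series we use

$$\overline{Q(m)}\,\frac{v_{m+1}}{v_m}=e^{-i\theta}\overline{Q(m+1)}+\frac{W(m)e^{im\theta}}{2v_m},$$

where $W(m)=e^{i\theta}Q(m+1)\overline{Q(m)}-e^{-i\theta}Q(m)\overline{Q(m+1)}$. The polynomial $W$ is nonzero because $\sin\theta\ne0$. The first term on the right generates a rational function, so the result follows from that for $V$. □

The third fact is essentially due to Pólya [11]. We include a proof.

**Lemma 2.6.** *Let $F(w)=\sum a_kw^k$ be entire of finite order, with real nonzero coefficients whose sign changes have density zero. Then $F$ is not polynomially bounded on $[0,\infty)$.*

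*Proof.* Suppose that it is. After subtracting a Taylor polynomial and dividing by a power of $w$, we may assume that $F(x)=O(1/x)$ as $x\to+\infty$. For every $R\ge1$, the function $\Phi(z)=\int_0^\infty F(x)x^{-z-1/2}dx$ is continued to $\operatorname{Re}z>-1/2$ by

$$\Phi(z)=\sum_{k\ge0}\frac{a_kR^{k+1/2-z}}{k+1/2-z}+\int_R^\infty F(x)x^{-z-1/2}dx.$$

It is bounded on the imaginary axis and has simple poles at the points $k+1/2$.

Let $\nu$ exceed the order of $F$, let $J$ be a large integer, and take $R=J^{1/\nu}$. Then

$$\log|\Phi(Je^{i\phi})|\le CJ-\nu^{-1}J\log J\cos\phi\qquad(|\phi|\le\pi/2).$$

By Carleman's formula [4, Chapter 1],

$$\Big(\sum_{\text{zeros}}-\sum_{\text{poles}}\Big)\Big(\frac1{|z|}-\frac{|z|}{J^2}\Big)\cos\arg z\le\frac1{\pi J}\int_{-\pi/2}^{\pi/2}\log|\Phi(Je^{i\phi})|\cos\phi\,d\phi+C\le-\frac{\log J}{2\nu}+C,$$

where the sums run over $1<|z|<J$, $\operatorname{Re}z>0$.

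If $a_ka_{k+1}>0$, then $\Phi$ has a zero in $(k+1/2,k+3/2)$, whose term is at least that of the pole $k+3/2$. The remaining poles have density zero. Hence the left side is at least $-o(\log J)$, a contradiction. □

## 3. Main results

In this section, $\sigma\in C^\infty(\mathbb R)$ is real-valued and analytic near $a$, and $s_k:=\sigma^{(k)}(a)\ne0$ for all $k\ge0$. We put

$$r_k=\frac{s_{k+1}}{s_k},\qquad \rho=\rho(\sigma,a):=\rho(r).$$

We call the threshold $a$ *regular* if $\log|s_k|=o(k^2)$. Since analyticity gives $\log|s_k|\le O(k\log k)$, this only excludes extremely small derivatives. The error of (1.1) is measured by

$$\varepsilon_n(h)=\sup\{\|T_hP-P\|:P\in\Pi_n,\ |P|_n\le1\},$$

which is nondecreasing in $n$. We first determine its exponential order.

**Theorem 3.1.** *Let $a$ be regular and let $\beta>1$.*

(1) *If $\tau(\rho)<\gamma<\beta$, then for all large $n$,*

$$\|T_hP-P\|_{C^1}\le\gamma^nh\,|P|_n\qquad(P\in\Pi_n,\ 0<h\le\beta^{-n}).$$

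(2) *For every sequence $0<h_n\le\beta^{-n}$, we have*

$$\limsup_{n\to\infty}\big(\varepsilon_n(h_n)/h_n\big)^{1/n}\ge\tau(\rho).$$

*Proof.* We have $T_hx^k=x^k\psi_k(hx)$, where $\psi_0=1$ and

$$\psi_k(t)=\frac1{s_k}\int_{[0,1]^k}\sigma^{(k)}\big(a+t(u_1+\cdots+u_k)\big)\,du. \tag{3.1}$$

The $m$th Taylor coefficient of $\psi_k$ is

$$c_m(k)=b_m(k)\,r_kr_{k+1}\cdots r_{k+m-1},\qquad\text{where}\quad\sum_{m\ge0}b_m(k)t^m=\Big(\frac{e^t-1}t\Big)^k.$$

We regard $\psi(t)$, $b_m$ and $c_m$ as sequences in $k$. Note that $c_1=(kr_k/2)$.

For complex $|t|\le1/2$ we have $|\log((e^t-1)/t)|\le|t|$. By Lemma 2.1(2),(4), the sequence $(((e^t-1)/t)^k)_k$ therefore has $\|\cdot\|_n$-norm at most $\exp(2n^2|t|)$. Cauchy's estimate on $|t|=1/(2n^2)$ and Lemma 2.1(1),(2) give

$$\|c_m\|_n\le e\,\big(2n^2\|r\|_{n+m}\big)^m. \tag{3.2}$$

Next we truncate the Taylor series. There are $\delta>0$ and $C\ge1$ with $|\sigma^{(j)}|\le C^{j+1}j!$ on $[a,a+\delta]$. For $k,M\le n$ and $0\le t\le\delta/n$, (3.1) yields

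$$|\psi_k^{(M+1)}(t)|\le D_n:=n^{n+1}C^{2n+2}(2n+1)!\max_{j\le n}|s_j|^{-1}.$$

Regularity gives $\log D_n=o(n^2)$. Take $M=\lceil\sqrt{\log D_n}\,\rceil$, so that $M\to\infty$ and $M=o(n)$. By Taylor's formula and Lemma 2.1(4), for large $n$ and $0\le t\le\beta^{-n}$,

$$\psi(t)=1+\sum_{m=1}^Mt^mc_m+\xi(t),\qquad\|\xi(t)\|_n\le\eta_nt,\quad\|\xi'(t)\|_n\le\eta_n. \tag{3.3}$$

Here $\eta_n=(n+1)6^ne^{M^2}\beta^{-nM}$, and so $\eta_n^{1/n}\to0$.

To prove (1), choose $\tau(\rho)<\gamma_1<\gamma$. By Lemma 2.3, $\|r\|_{n+M}\le\gamma_1^n$ for large $n$. Since $2n^2\gamma_1^n\beta^{-n}\to0$, (3.2) and (3.3) give

$$\|\psi'(t)\|_n\le Cn^2\gamma_1^n,\qquad\|\psi(t)-1\|_n\le Cn^2\gamma_1^nt.$$

Let $P=\sum\alpha_kx^k$ with $|P|_n\le1$, and put $W(x,t)=\sum\alpha_kx^k(\psi_k(t)-1)$. For $x\in[0,1]$, Lemma 2.1(2),(3) and Markov's inequality give

$$|W|\le\|\psi(t)-1\|_n,\qquad|\partial_xW|\le2n^2\|\psi(t)-1\|_n,\qquad|\partial_tW|\le\|\psi'(t)\|_n.$$

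As $T_hP(x)-P(x)=W(x,hx)$, we obtain $\|T_hP-P\|_{C^1}\le Cn^4\gamma_1^nh$. This proves (1).

To prove (2), fix $x_0\in(0,1)$ and put $\kappa=\tau(2/x_0-1)$. By definition, $\|(x^k)(\psi(hx)-1)\|_n\le\varepsilon_n(h)$ for $x\in[0,1]$. We multiply by the sequence $(x^{-k})$ and use (3.3) to get

$$\Big\|\sum_{m=1}^M(hx)^mc_m\Big\|_n\le\kappa^n\varepsilon_n(h)+\eta_nh\qquad(x_0\le x\le1).$$

The coefficients of a polynomial of degree at most $M$ are bounded by $C^M$ times its maximum on $[x_0,1]$, where $C=C(x_0)$. By duality, the same holds for vector-valued polynomials. Hence

$$\|c_1\|_n\le C^M\big(\kappa^n\varepsilon_n(h_n)/h_n+\eta_n\big).$$

By property (b) and Lemma 2.3, $\limsup\|c_1\|_n^{1/n}=\tau(\rho)$. We take $n$th roots and upper limits, and then let $x_0\to1$, so that $\kappa\to1$. □

Case $U$ of Theorem 3.1 applies to any uniformly bounded sequence of polynomials, such as those of best approximation. Case $B$ gives the critical step for the networks of [6].

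**Theorem 3.2.** *Let $a$ be regular.*

(1) *If $\beta>\rho$, there are $\kappa<1$ and $n_0$ such that, for $n\ge n_0$, $0<h\le\beta^{-n}$ and $f\in C^1[0,1]$,*

$$\|f-N_{n,h}f\|\le C_1\omega_0\Big(f,\frac1{\sqrt n}\Big)+\kappa^n\|f\|$$

*and*

$$\|f'-(N_{n,h}f)'\|\le C_2\omega_1\Big(f,\frac1{\sqrt{n-1}}\Big)+\kappa^n\|f\|.$$

(2) *If $1<\beta<\rho$ and $h_n=\beta^{-n}$, then $\sup_n\|N_{n,h_n}f\|=\infty$ for some $f$ that is real analytic on $\mathbb R$.*

(3) *If $\rho>1$ and $h_n=n^{-\gamma}$ with any $\gamma>0$, then $\sup_n\|N_{n,h_n}f\|=\infty$ for some $f\in C^1[0,1]$.*

*Proof.* Part (1) follows from (2.1), Theorem 3.1(1) and $|B_nf|_n^B\le\|f\|$.

For (2), choose $d>0$ with $\beta e^{\pi d}<\rho$. Let $X$ be the real Banach space of bounded holomorphic functions on $|\operatorname{Im}z|<d$ that are real on $\mathbb R$. Given real numbers $|y_j|\le1$, the function

$$f(z)=\sum_{j=0}^ny_j\frac{\sin\pi(nz-j)}{\pi(nz-j)}$$

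satisfies $f(j/n)=y_j$ and $\|f\|_X\le(n+1)e^{\pi nd}$. Thus $N_{n,h_n}-B_n:X\to C[0,1]$ has norm at least $\varepsilon_n^B(h_n)e^{-\pi nd}/(n+1)$. This is unbounded by Theorem 3.1(2), and the Banach–Steinhaus theorem applies.

For (3), choose $\beta>1$ with $\beta^{1+1/\gamma}<\rho$. For large $m$, put $n=\lceil\beta^{m/\gamma}\rceil\ge m$. Then $h_n\le\beta^{-m}$ and $h_n\sim\beta^{-m}$. Data $|y_j|\le1$ at the points $j/n$ have an interpolant of $C^1$-norm at most $Cn$. So the norm of $N_{n,h_n}-B_n:C^1[0,1]\to C[0,1]$ is at least

$$\varepsilon_n^B(h_n)/(Cn)\ge\varepsilon_m^B(h_n)/(Cn).$$

By Theorem 3.1(2), the $m$th root of the right side has upper limit at least $\rho\beta^{-1-1/\gamma}>1$. We again apply the Banach–Steinhaus theorem. □

An additive term is needed in the derivative estimate of (1), and likewise in [6, (3.13)]. Indeed, for $f(x)=x$ we have $\omega_1=0$, but $(N_{n,h}f)''(0)=hs_2/s_1\ne0$.

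We now show that, for a large class of activation functions, no regular threshold avoids an exponentially small step.

**Theorem 3.3.** *Let $\sigma$ be real analytic on $\mathbb R$. Suppose that either $\sigma$ is not entire, or $\sigma$ is entire of finite order and polynomially bounded on $\mathbb R$. Then $\rho(\sigma,a)>1$ for every regular $a$.*

*Proof.* Suppose that $\rho=1$. By Lemma 2.3 and the Hahn–Banach theorem, there are real measures $\mu_n$ on $[0,1]$ with total variation $e^{o(n)}$ and moments $r_0,\dots,r_{2n}$. The function

$$\Phi_n(z)=\int_{(0,1]}x^z\,d\mu_n(x)$$

is holomorphic and bounded by $e^{o(n)}$ in $\operatorname{Re}z>0$, and $\Phi_n(k)=r_k$ for $1\le k\le2n$.

Since $r_n\cdots r_{2n-1}=s_{2n}/s_n$, regularity provides an integer $k_0\in[n,2n]$ with $|r_{k_0}|\ge e^{-o(n)}$. If $r_n,\dots,r_{2n}$ has $V_n$ sign changes, then $\Phi_n$ has $V_n$ distinct zeros $z_j\in(n,2n)$. Dividing by the corresponding Blaschke factors gives

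$$e^{-o(n)}\le|\Phi_n(k_0)|\le e^{o(n)}\prod_j\frac{|k_0-z_j|}{k_0+z_j}\le e^{o(n)}3^{-V_n}.$$

Thus $V_n=o(n)$, and the sign changes of $r$ have density zero.

Since $s_ks_{k+2}=s_k^2r_kr_{k+1}$, the same is true for the coefficients of both series

$$F_\nu(w)=\sum_{k\ge0}\frac{s_{2k+\nu}}{(2k+\nu)!}w^k\qquad(\nu=0,1).$$

When $x>0$ and $x^2$ is less than the radius of convergence of $F_\nu$, the identity theorem gives

$$F_\nu(x^2)=\frac{\sigma(a+x)+(-1)^\nu\sigma(a-x)}{2x^\nu}.$$

If $\sigma$ is not entire, one of the $F_\nu$ has a finite radius of convergence and no singular point on the positive axis. This contradicts Lemma 2.4(1). In the other case, $F_0$ contradicts Lemma 2.6. □

For $\sigma(x)=e^x$ we have $r_k=1$ and $\rho=1$. The same holds for a $C^\infty$ sigmoidal function that agrees with $e^x$ near $a$. So neither the bound on $\mathbb R$ nor analyticity on all of $\mathbb R$ can be omitted from Theorem 3.3.

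**Theorem 3.4.** *Let $\sigma$ be real analytic on $\mathbb R$, and suppose that some derivative $g=\sigma^{(d)}$, $d\ge0$, is one of the following:*

(1) *a meromorphic function on $\mathbb C$ with at least one pole;*

(2) *$p(x)e^{-cx^2}$, where $c>0$ and $p\ne0$ is a polynomial;*

(3) $\cos x$.

*Then almost every $a\in\mathbb R$ is regular and satisfies $\rho(\sigma,a)=3$.*

*Proof.* Since $\sigma$ is not a polynomial, all $s_k$ are nonzero for $a$ outside a countable set.

(1) After discarding countably many $a$, we may assume that the poles nearest to $a$ form one conjugate pair $b,\bar b$, and that $a-b=Re^{-i\theta}$ with $\theta/\pi$ irrational. Let $\sum_{l=1}^\nu A_l(z-b)^{-l}$, with $A_\nu\ne0$, be the principal part at $b$. Subtracting the two principal parts and using Cauchy's estimate, we find $\kappa<1$ such that

$$s_{m+d}=m!(-R)^{-m}\big(v_m+O(\kappa^m)\big),\qquad v_m=\operatorname{Re}\big(Q_a(m)e^{im\theta}\big),$$

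where $Q_a(m)=2\sum_lA_l\binom{m+l-1}{l-1}(a-b)^{-l}$.

Fix $b$ and let $a$ vary in a compact interval $I$. Then $m^{1-\nu}Q_a(m)$ converges in $C^1(I)$ to a function without zeros, and $d\theta/da\ne0$. For large $m$, the phase $\chi_m(a)=m\theta+\arg Q_a(m)$ therefore satisfies $cm\le|\chi_m'|\le Cm$. Hence $\{a\in I:|\cos\chi_m(a)|<m^{-2}\}$ has measure $O(m^{-2})$.

By the Borel–Cantelli lemma, $|v_m|^{1/m}\to1$ for almost every $a$. Such an $a$ is regular, and

$$r_{m+d}=-\frac{m+1}R\,\frac{v_{m+1}}{v_m}+O(\kappa_1^m)$$

with some $\kappa_1<1$. Lemma 2.5 and properties (a)–(c) give $\rho=3$.

(2) By scaling we may take $c=1$. Expand $p=\sum_{l\le\nu}A_lH_l$ in Hermite polynomials, with $A_\nu\ne0$. Then $g^{(m)}=P_me^{-x^2}$, where $P_m=(-1)^m\sum_lA_lH_{l+m}$.

By the Borel–Cantelli lemma, almost every $a$ has distance at least $m^{-3}$ from all zeros of $P_m$ for large $m$. Factoring $P_m$ then gives $|P_m(a)|\ge e^{-O(m\log m)}$, so $a$ is regular. It also gives $r_{m+d}=-2a+P_m'(a)/P_m(a)=O(m^4)$. Regularity excludes exponential decay of $r$, so $\limsup|r_k|^{1/k}=1$.

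By [12, (8.22.8)],

$$e^{-a^2/2}H_j(a)=\gamma_j(\cos\phi_j+o(1)),\qquad\gamma_j=\frac{j!}{\Gamma(j/2+1)},\quad\phi_j=a\sqrt{2j+1}-\frac{j\pi}2.$$

Since $\gamma_{j+1}/\gamma_j\to\infty$, the product $s_{m+d}s_{m+d+2}$ is a positive multiple of $-\cos^2\phi_{m+\nu}+o(1)$. For $a\ne0$, the sequence $a\sqrt{2j+1}$ is uniformly distributed modulo $\pi/2$. Hence $r_kr_{k+1}<0$ outside a set of density zero. Lemma 2.4(1), applied to $(-1)^kr_k$, shows that $-1$ is a singular point of $G_r$. Thus $\rho=3$.

(3) Every $a\notin\frac\pi2\mathbb Z$ is regular. The sequence $r_k$ eventually alternates between the distinct numbers $-\tan a$ and $\cot a$, so property (d) gives $\rho=3$. □

Case (1) includes the logistic, $\tanh$, $\arctan$, softplus and SiLU functions. Case (2) includes the Gaussian, the error function and GELU. The next theorem shows that exceptional thresholds can be better or worse than typical ones.

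**Theorem 3.5.** *Let $\sigma(x)=1/(1+e^{-x})$ and write $a=\pi\cot\theta$ with $0<\theta<\pi$.*

(1) *If $\theta/\pi=p/q$ in lowest terms and $q\ge3$, then all $s_k$ are nonzero and*

$$\rho=\begin{cases}1+2\cos\dfrac\pi{2q}&\text{if }q\text{ is odd},\\[4pt] \sqrt3+\sqrt7&\text{if }q=6,\\[2pt] 1+2\sqrt{1+8\sin^2\theta}&\text{if }q\text{ is even and }q\ne6.\end{cases}$$

(2) *If $\theta/\pi$ is irrational and all $s_k$ are nonzero, then $\rho=1+2L$, where $L=\limsup|r_k|^{1/k}\ge1$.*

(3) *Every threshold with $\rho<\infty$ is regular. The thresholds with $\rho=\infty$ form a residual set, and Theorem 3.2(2),(3) hold for them as well.*

*In particular, the minimum of $\rho$ is $1+\sqrt3$, and it is attained only at $a=\pm\pi/\sqrt3$.*

The omitted case $q=2$ is $a=0$, where $s_2=0$.

*Proof.* Write $a+(2l+1)\pi i=R_le^{i\theta_l}$ with $0<\theta_l<\pi$ for $l\ge0$, so that $\theta_0=\theta$. For $m\ge2$, the partial fraction expansion of $\sigma$ gives

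$$s_{m-1}=2(-1)^{m-1}(m-1)!\,R_0^{-m}u_m,\qquad u_m=\sum_{l\ge0}\Big(\frac{R_0}{R_l}\Big)^m\cos m\theta_l. \tag{3.4}$$

Put $t_m=u_{m+1}/u_m$ and $K=R_1/R_0=\sqrt{1+8\sin^2\theta}$. Then $r_{m-1}=-mt_m/R_0$, so $\rho=\rho(t)$ and $L=\limsup|t_m|^{1/m}$.

We have $u_m=\cos m\theta+O(K^{-m})$ and $|\cos m\theta|+|\cos(m+1)\theta|\ge\sin\theta$. Hence, for large $m$,

$$|u_m|+|u_{m+1}|\ge c,\qquad \frac c{|u_m|}-1\le|t_m|\le\frac C{|u_m|}. \tag{3.5}$$

It follows that $L\ge1$, and that $a$ is regular if $L<\infty$.

*Proof of (1).* Each $s_k$ is a nonzero rational function of $e^a$ with rational coefficients. By the Gelfond–Schneider theorem [1], $e^a=(-1)^{-i\cot\theta}$ is transcendental. Hence $s_k\ne0$. Let $\zeta=e^{2i\theta}$, which is a primitive $q$th root of unity.

Suppose that $q$ is odd. Then $\cos m\theta$ is bounded away from zero, and

$$t_m=\cos\theta-\sin\theta\tan m\theta+O(K^{-m}),\qquad\tan m\theta=i\sum_{j=1}^{q-1}(-1)^j\zeta^{jm}.$$

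Thus every $q$th root of unity other than $1$ is a pole of the generating function of the periodic part. By (d), this part has $\rho=1+2\cos(\pi/2q)$. The remainder has $\rho\le1+2/K$. This is smaller, because $\sin\theta\ge\sin(\pi/q)\ge\tan(\pi/2q)$. Now (a) applies.

Suppose that $q$ is even. Then $\cos m\theta=0$ exactly for $m=q/2+jq$. The other terms $t_m$ are bounded and contribute at most $3$ to $\rho$. For $m=q/2+jq$, (3.4) gives, with a fixed sign,

$$t_m=K^m\,\frac{\pm(-1)^j\sin\theta+O(K^{-m})}{\cos m\theta_1+O((R_1/R_2)^m)},\qquad\tan\theta_1=3\tan\theta. \tag{3.6}$$

If $q=6$, then $K=\sqrt3$ and $R_1/R_2=\sqrt{3/7}$, and $\cos m\theta_1$ is a constant $\pm1$ on this progression. The main term of (3.6) has a rational generating function with poles at the roots of $z^6=-27$. The maximum of $E$ at these points is $\sqrt3+\sqrt7$. The error is $O((3/\sqrt7)^m)$ and contributes at most $1+6/\sqrt7<\sqrt3+\sqrt7$.

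If $q\ne6$, we claim that $\theta_1/\pi$ is irrational. Extend the $3$-adic valuation $v$, with $v(3)=1$, to the algebraic numbers. For a root of unity $\eta\ne1$, the value $v(1-\eta)$ is $1/(2\cdot3^{e-1})$ if $\eta$ has order $3^e$, and is $0$ otherwise. Since $\tan\theta=i(1-\zeta)/(1+\zeta)$, we have $|v(\tan\theta)|\le1/2$. If $\theta_1/\pi$ were rational, the same bound would hold for $v(\tan\theta_1)=1+v(\tan\theta)$. This forces $v(1+\zeta)=1/2$, so $-\zeta$ has order $3$ and $q=6$. The claim follows.

Thus $\alpha=e^{2i\theta_1}$ is an algebraic number of modulus one that is not a root of unity. Baker's theorem [1, Theorem 3.1] gives $|\alpha^m-1|\ge m^{-C}$ for $m\ge2$. Since $4|\cos m\theta_1|\ge|\alpha^{2m}-1|$, (3.6) becomes

$$t_m=\pm\sin\theta\,\frac{(-1)^jK^m}{\cos m\theta_1}+O(K_1^m)$$

with some $K_1<K$. We apply Lemma 2.5 to $v_j=\cos((q/2+jq)\theta_1)$. It shows that $|z|=K$ is a natural boundary of $G_t$, so $\rho=1+2K$.

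*Proof of (2).* The case $L=\infty$ follows from (c). If $L=1$, then (3.5) gives $|u_m|^{1/m}\to1$. Hence $|\cos m\theta|^{1/m}\to1$, and $t_m=\cos(m+1)\theta/\cos m\theta+O(\kappa^m)$ for some $\kappa<1$. Lemma 2.5 gives $\rho=3$.

If $1<L<\infty$, choose $1<L_1<L$ and let $S=\{m:|t_m|>L_1^m\}$. By (3.5), $\cos m\theta\to0$ along $S$. For consecutive elements $m<m'$ of $S$ we therefore have $\sin(m'-m)\theta\to0$, and so $m'-m\to\infty$. We apply Lemma 2.4(2) to the part of $t$ supported on $S$. With (a) and (c), this gives $\rho=1+2L$.

*Proof of (3).* Regularity was shown after (3.5). Since $u_m=\cos m\theta+o(1)$ locally uniformly in $a$, every interval contains a zero of $u_m$ for all large $m$. Hence the set of $a$ with $|u_m|<m^{-m}$ infinitely often is a dense $G_\delta$. After removing the countably many zeros of the derivatives, we have $L=\infty$ on this set by (3.5).

Finally, let $L=\infty$, and consider the large $n$ with $|t_{n+1}|\ge1$. By (3.4) and (3.5), $|s_{n+1}|\ge c(n+1)!R_0^{-n-2}$. For $0\le y\le1/n$, the partial fraction expansion gives

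$$|\sigma^{(n+2)}(a+y)|\le C(n+2)!R_0^{-n-3}\le Cn|s_{n+1}|.$$

Taylor's formula in (3.1) then yields

$$\psi_n(h)-1=\tfrac12nhr_n\big(1+O(n^2h)\big)\qquad(0<h\le n^{-2}).$$

Since $|x^n|_n=1$, we have $\varepsilon_n(h)\ge|\psi_n(h)-1|$. So the conclusion of Theorem 3.1(2) holds with $\rho=\infty$. The proofs of Theorem 3.2(2),(3) used regularity only through that conclusion. □

At the best threshold $a=\pi/\sqrt3$, we have $|\cos m\theta|\ge1/2$ and $(R_0/R_l)^2=1/(3l^2+3l+1)$. Hence $|u_m|\ge\frac12-\sum_{l\ge1}\frac1{3l(l+1)}=\frac16$. Since $\tanh x=2\sigma(2x)-1$, (3.4) gives

$$\Big|\tanh^{(k)}\Big(\frac\pi{2\sqrt3}\Big)\Big|\ge\frac{k!}3\Big(\frac{\sqrt3}\pi\Big)^{k+1}\qquad(k\ge1).$$

An explicit lower bound of this kind was asked for in [2, Remark 3.4].

For the example of [6], we can find the critical step up to a constant factor.

**Theorem 3.6.** *Let $\sigma=\cos$, $a=\pi/4$ and $h_n>0$. Then $\|f-N_{n,h_n}f\|_{C^1}\to0$ for every $f\in C^1[0,1]$ if and only if*

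$$h_n=O\Big(\frac1{n3^n}\Big).$$

*Proof.* Put $y=(e^{ihx}-1)/(ih)=\int_0^xe^{ihu}du$. The inner sum in (1.1) equals $h^k\operatorname{Re}(e^{i(a+k\pi/2)}y^k)$, and $\tan(a+k\pi/2)=(-1)^k$. For real $P$ we obtain $T_hP(x)=\operatorname{Re}P(y)-\operatorname{Im}P(-y)$, and so

$$(T_hP)'(x)=\operatorname{Re}\big(e^{ihx}P'(y)\big)+\operatorname{Im}\big(e^{ihx}P'(-y)\big). \tag{3.7}$$

Let $A_m(h)$ be the supremum of $\|(T_hP)'\|$ over real $P\in\Pi_{m+1}$ with $|P'|_m^B\le1$. It is nondecreasing in $m$. The Bernstein coefficients of $(B_nf)'$ are the means of $f'$ over the intervals $[j/n,(j+1)/n]$. Therefore

$$A_{n-1}(h)=\sup\{\|(N_{n,h}f)'\|:\|f'\|\le1\}.$$

Suppose that $m\ge1$ and $mh\le1$. We have $|y|\le x$, $|y-x|\le h/2$ and $\arg y=hx/2$. For $|P'|_m^B\le1$, the first term of (3.7) is at most $E(y)^m\le(1+h/2)^m<2$ in modulus. The supremum of the modulus of the second term is

$$\sum_{j=0}^m\binom mj|y|^j|1+y|^{m-j}\sin\chi_j,\qquad\chi_j=hx+\frac{jhx}2+(m-j)\arg(1+y), \tag{3.8}$$

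where $jhx/2\le\chi_j\le3mh/2<\pi/2$. Thus (3.8) is at most $\frac32mh3^m$. At $x=1$, the inequality $\sin\chi_j\ge jh/\pi$ shows that it is at least $\frac{mh}{2\pi}(3-h)^{m-1}$. Consequently,

$$c\,mh3^m-2\le A_m(h)\le2+\tfrac32mh3^m\qquad(mh\le1). \tag{3.9}$$

If $h_n=O(3^{-n}/n)$, then (3.9) and $N_{n,h}f(0)=f(0)$ show that the operators $N_{n,h_n}$ are uniformly bounded on $C^1[0,1]$. For a polynomial $f$, the polynomials $B_nf$ have bounded degree and converge to $f$, so $N_{n,h_n}f\to f$ in $C^1[0,1]$. Convergence for every $f$ follows by density.

Conversely, suppose that convergence holds for every $f$. For $f(x)=x$ we have $(N_{n,h}f)'(x)=\cos hx+\sin hx$, so $h_n\to0$. By the Banach–Steinhaus theorem, $A_{n-1}(h_n)$ is bounded. Put $m=\min\{n-1,\lfloor1/h_n\rfloor\}$, which tends to infinity. Monotonicity and (3.9) give $mh_n3^m=O(1)$. Hence $mh_n\to0$, which forces $m=n-1$ for large $n$. Thus $h_n=O(3^{-n}/n)$. □

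## 4. Numerical results

We illustrate the theorems by evaluating their closed formulas. Table 1 lists the critical bases of the logistic network for Bernstein polynomials and for arbitrary bounded polynomials.

| threshold $a$ | $\theta/\pi$ | $\rho$ | $\rho+\sqrt{\rho^2-1}$ |
|---|---|---|---|
| $\pi/\sqrt3$ | $1/3$ | $2.732$ | $5.27$ |
| $\pi\cot(2\pi/5)$ | $2/5$ | $2.902$ | $5.63$ |
| almost every $a$ | irrational | $3$ | $5.83$ |
| $\sqrt3\,\pi$ | $1/6$ | $4.378$ | $8.64$ |
| $\pi$ | $1/4$ | $5.472$ | $10.85$ |
| a residual set | irrational | $\infty$ | $\infty$ |

Table 1. Critical bases for the logistic function.

Now let $\sigma=\cos$ and $a=\pi/4$. At $x=1$, the first term of (3.7) is $P'(1)+O(h^2)$, and $\chi_j=h(1+j/2+(m-j)/4)+O(h^2)$ in (3.8). Summing with $m=n-1$ gives the amplification factor

$$\lim_{h\to0}\frac1h\sup_{\|f'\|\le1}\big|(N_{n,h}f-B_nf)'(1)\big|=(n+2)3^{n-2}.$$

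| $n$ | $2$ | $6$ | $10$ | $20$ | $40$ |
|---|---|---|---|---|---|
| $(n+2)3^{n-2}$ | $4$ | $648$ | $78732$ | $8.5\times10^9$ | $5.7\times10^{19}$ |

Table 2. Amplification of the step by the cosine network.

The factor is moderate for the degrees $n=2$ and $n=6$ used in [6], and it grows rapidly afterwards. This growth occurs in exact arithmetic.

Our lower bounds concern the construction (1.1) and do not apply to arbitrary networks. For example, centered differences of the cosine, which use $2n+1$ neurons, replace $P(x)$ by $P(\frac2h\sin\frac{hx}2)$ and have no exponential amplification. We do not know whether the assumption of finite order can be removed from Theorem 3.3.
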